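\documentclass[10pt]{article}
\usepackage{mathpazo}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\newcommand{\Z}{\mathbb{Z}}\newcommand{\R}{\mathbb{R}}\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}\newcommand{\F}{\mathbb{F}}\newcommand{\X}{\mathbb{X}}
\newcommand{\Sp}{\mathcal{S}}\newcommand{\tS}{\tilde{\mathcal{S}}}
\newcommand{\W}{\mathcal{W}}\newcommand{\A}{\mathcal{A}}\newcommand{\Par}{\mathcal{P}}
\newcommand{\bth}{\boldsymbol{\theta}}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}\DeclareMathOperator{\des}{des}
\DeclareMathOperator{\pa}{pa}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
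\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\title{\scshape\LARGE Undersampled structural equation processes:\\
\large Causal effect identification on trees\\ when no entry of the spectrum is observed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If all components of a stationary process are recorded only at every $R$-th time point, then $R$ frequencies are folded onto each other and no entry of the spectral density can be read off. We ask whether the graph of a structural equation process (SEP) can undo this aliasing when the link filters are unrestricted and only second moments are used. For directed trees with at least $11R$ vertices we give a complete answer. The link filters are generically identifiable, up to an unavoidable sign alternation for even $R$, if and only if some vertex other than the root is the top of more than $R$ simple treks. We also study identification by algebraic operations at a single frequency. We determine its critical sampling rate for every tree up to a factor of ten, and for trees with small branches up to one boundary case. For the latter trees the threshold is a surplus of $R(R-1)$ treks. In contrast, a surplus of one suffices for generic identifiability, because link filters depend only on the past.
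\end{abstract}

\section{Introduction}
Causal mechanisms often act faster than they are measured. A convenient linear model for this situation is the structural equation process \cite{RWGR}, in which each link of a finite graph carries a filter. Reiter \cite{Reiter} recently gave a graphical criterion for identifying these filters from periodically incomplete observations. It first recovers entries of the spectral density by a linear formula and then uses instrumental processes. If two stationary processes are observed at $i$ and at $j$ out of every $R$ time points, the first step requires $ij\geq R$ \cite[Section 5.2]{Reiter}.

This leaves out the simplest observational structure, in which every process is observed on $R\Z$. There, one sees only the sum of the spectral densities at $R$ aliased frequencies. However, all $R$ summands obey the constraints of the same graph, and the number of observed cross-spectra grows faster than the number of links.

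\begin{question}\label{q}
For which graphs do the covariances on $R\Z$ determine the link filters at the full time resolution?
\end{question}

We study Question \ref{q} for a known directed tree. Our main result, Theorem \ref{thm:main}, is a necessary and sufficient criterion for all trees with at least $11R$ vertices. It needs no bound on the order of the filters, no non-Gaussianity and no process observed at a faster rate. Theorem \ref{thm:rational} treats the more demanding task of identifying the link functions one frequency at a time, which is the analogue of rational identifiability in \cite{Reiter}. Its positive statements also hold for almost every structural vector autoregressive (SVAR) process with sufficiently many lags.

As an illustration, take a chain $1\to2\to\dots\to n$. For $n=3$, it is shown in \cite{Reiter} that the last link is identifiable if the first process is completely observed. A longer chain needs no such process. If $n\geq 6R-4$, the link $j\to j+1$ is rationally identifiable exactly when $2j-1\geq R$. Thus fourteen quarterly series determine the monthly filters of all links except the first. If $n\geq11R$, the initial links are generically identifiable as well.

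Section \ref{sec:prelim} collects terminology. Section \ref{sec:freq} describes undersampling in the frequency domain and defines the two notions of identifiability. Sections \ref{sec:rational} and \ref{sec:generic} prove the two theorems. Three technical lemmas are proved in the appendix.

\subsection{Related work}
The model and the use of algebra in the frequency domain come from \cite{RWGR,Reiter}. Aliasing has mostly been studied for finite-dimensional models \cite{HS,PN}. The sign ambiguity at even rates goes back to \cite{PN}, and \cite{Mlikota} recently described the identified set of an undersampled scalar autoregression. Vector autoregressions are generically identifiable if one component is observed at the fast rate \cite{Anderson}, which can fail once moving average terms are admitted \cite{DKA}. Without a fast component, SVAR processes of order one are identifiable under non-Gaussian noise \cite{Gong,Tank}, and the graph of a first-order model can be learned with proxies \cite{Liu}. In control engineering, fast filters are identified from slow outputs when the fast input is known \cite{HSO}. None of these results covers unrestricted filters with Gaussian noise and only slow observations.

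Monomial parameterizations of Gaussian tree models, and secant varieties of Gaussian networks, appear in \cite{Sullivant}; see \cite{ACS} for mixtures of discrete decomposable models. Several of our tools are borrowed. Example \ref{ex:hub} uses an eigenvector argument of the kind found in \cite{Chang}. Lemma \ref{lem:codim} combines the symmetry of geometric rank \cite{KMZ} with a construction of Roth \cite{Roth}. The rational unitary matrix in Section \ref{sec:generic} is a relative of the all-pass ambiguity of spectral factors \cite{Youla}. Condition (G2) there is a vector version of cyclicity for the backward shift, which we verify by a lacunarity argument in the spirit of \cite{DSS}.

\subsection{Basic notation}
We fix an integer $R\geq2$ and set $\zeta=e^{2\pi i/R}$. The \emph{aliases} of $z\in S^1$ are the points $\zeta^kz$, $k\in[0,R-1]$. For a function $f$ on $S^1$ we write $\vec f(z)=(f(\zeta^kz))_k\in\C^R$. The unit vectors of $\C^R$ are $e_k$, and $M^*$ is the conjugate transpose of $M$.

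Let $\W$ be the Banach algebra of functions $f=\sum_{j\in\Z}f[j]z^j$ with real, absolutely summable coefficients. The subalgebra $\W_+$ is defined by $f[j]=0$ for $j<0$. The subalgebra $\W_e$ is defined by $f[j]=f[-j]$, which means that $f$ is real-valued. By the Wiener--L\'evy theorem, a nowhere vanishing element of $\W$ is invertible. Moreover, each positive element of $\W_e$ equals $|f|^2$ for a unique invertible $f\in\W_+$ with $f[0]>0$, its \emph{outer factor}, which depends on it continuously. The disc algebra $\A\supset\W_+$ consists of the continuous functions on the closed unit disc that are holomorphic inside. It has no zero divisors, and an element vanishing on an arc of $S^1$ is zero.

A property holds at a \emph{general} point of $\C^N$ if it holds on a non-empty Zariski open set. We often use that a general point avoids the union of a $d$-dimensional algebraic family of subvarieties of codimension greater than $d$.

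\section{Preliminaries}\label{sec:prelim}
\subsection{Directed trees}
Throughout, $G=(V,D)$ is a tree with $n\geq3$ vertices whose links point away from a root $r$. Paths are taken in the underlying undirected tree, and every vertex is its own descendant. The \emph{branches} at $c\in V$ are the components of $G-c$. A \emph{centroid} is a vertex whose branches have at most $n/2$ vertices each. A centroid exists, and it has a child.

Let $x\wedge_cy$ be the unique vertex on all three paths between $c$, $x$ and $y$. We drop the subscript when $c$ is fixed. Define
\[
N_c(u)=\#\{(x,y)\in V^2\mid x\wedge_cy=u\},\qquad
E_c(Q)=\sum_{u\neq c}\max\{N_c(u)-Q,0\}.
\]
We call $E_c(R)$ the \emph{surplus} at $c$. The vertex $x\wedge_ry$ is the top of the unique simple trek between $x$ and $y$, that is, the trek whose two sides share only the top. So
\[
N_r(u)=|\des(u)|^2-\sum_{u\to w}|\des(w)|^2
\]
counts the simple treks with top $u$, with ordered endpoints and including the empty trek. If the largest branch at $c$ has $m$ vertices, then
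\begin{equation}\label{eq:Ebound}
E_c(Q)\leq m(n-1),
\end{equation}
because $x\wedge_c y\neq c$ forces $x$ and $y$ into the same branch.

A \emph{tripartition} at $c$ is a partition of $V$ into three sets of at least $R$ vertices each, such that $x\wedge_cy=c$ whenever $x$ and $y$ lie in different sets.

\begin{lemma}\label{lem:tri}
A tripartition at $c$ exists if $m\leq5R$ and $n\geq11R$, or if $m\leq R/4$ and $n\geq7R/2$.
\end{lemma}
\begin{proof}
Take a branch with at least $R$ vertices or, if there is none, collect branches until $R$ vertices are reached. This uses at most $5R$, respectively $5R/4$, vertices. After doing so twice, at least $R$ vertices remain.
\end{proof}

\subsection{Structural equation processes}
An SEP on $G$ satisfies $\X_r=\X_r^{\mathrm I}$ and $\X_w(t)=\sum_{j\geq0}h_{v,w}[j]\,\X_v(t-j)+\X^{\mathrm I}_w(t)$ for $v\to w$. The link functions $h_{v,w}$ lie in $\W_+$. The internal dynamics $\X_v^{\mathrm I}$ are independent, centered and stationary, with positive spectra $s_v\in\W_e$. We identify an SEP with the pair $(h,s)$. These pairs form an open subset $\Par$ of a Banach space. With $H=[h_{v,w}]$, the spectrum is
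\[
\Sp=(I-H)^{-\top}\diag(s)\,(I-\bar H)^{-1}.
\]
The trek rule \cite{RWGR} gives, for $v\to w$ and for $u$ on the path between $x$ and $y$,
\begin{equation}\label{eq:markov}
\Sp_{w,v}=h_{v,w}\Sp_{v,v},\qquad
\Sp_{w,w}=|h_{v,w}|^2\Sp_{v,v}+s_w,\qquad
\Sp_{x,y}\Sp_{u,u}=\Sp_{x,u}\Sp_{u,y}.
\end{equation}

\section{The undersampled SEP in the frequency domain}\label{sec:freq}
\subsection{Two notions of identifiability}
The covariances of $\X(R\Z)$ carry the same information as the \emph{aliased spectrum}
\[
\tS(z)=\sum_{k=0}^{R-1}\Sp(\zeta^kz)=R\sum_{j\in\Z}\Sp[Rj]\,z^{Rj}.
\]
Two SEPs on $G$ are \emph{equivalent} if their aliased spectra agree. For even $R$, the substitution $z\mapsto-z$ produces an equivalent SEP, namely $(-1)^t\X(t)$. A \emph{sign} will be a real number $\epsilon$ with $\epsilon^R=1$.

\begin{definition}[Generic identifiability]
An SEP $(h,s)$ is \emph{identified} if for every equivalent $(h',s')\in\Par$ there is a sign $\epsilon$ with $h'_e(z)=h_e(\epsilon z)$ for all $e\in D$. The link filters are \emph{generically identifiable} if the identified SEPs contain a countable intersection of open dense subsets of $\Par$.
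\end{definition}

The second notion uses one frequency at a time. Let $\Theta=\C^D\times\C^D\times\C^V$, with points $\theta=(H,\check H,s)$, and put
\[
\Sp(\theta)=(I-H)^{-\top}\diag(s)(I-\check H)^{-1},\qquad
\tS(\bth)=\sum_k\Sp(\theta_k)\quad\text{for }\bth=(\theta_k)_k\in\Theta^R.
\]
These maps are polynomial. The values of $(H,\bar H,s)$ at the aliases of $z$ form a point $\bth(z)\in\Theta^R$. The points with $\check H=\bar H$ and $s>0$ are Zariski dense, so \eqref{eq:markov} holds on $\Theta$, with $h\check h$ in place of $|h|^2$.

\begin{definition}[Rational identifiability]\label{def:rational}
A tuple $\psi$ of polynomials on $\Theta$ is \emph{rationally identifiable} if there is a non-empty Zariski open $U\subset\Theta^R$ with the following property: whenever $\bth,\bth'\in U$ and $\tS(\bth)=\tS(\bth')$, the lists $(\psi(\theta_k))_k$ and $(\psi(\theta'_k))_k$ agree up to order. A vertex $c$ is \emph{resolved} if $(\Sp_{x,c},\Sp_{c,x})_{x\in V}$ is rationally identifiable.
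\end{definition}

Up to the order of the aliases, a resolved vertex supplies the same entries of the spectrum as a completely observed process.

To explain the word rational, consider the coefficients of $\prod_k(Y_0-\sum_iY_i\psi_i(\theta_k))$ as a polynomial in $Y$. They are constant on the fibres of $\tS|_U$. In characteristic zero, this makes them rational functions of $\tS$. Let $\chi$ be a common denominator, so that $\chi\circ\tS\neq0$. Then, for \emph{all} $\bth,\bth'\in\Theta^R$,
\begin{equation}\label{eq:chi}
\tS(\bth)=\tS(\bth')\ \text{ and }\ \chi(\tS(\bth))\neq0
\quad\Longrightarrow\quad\text{the two lists agree up to order.}
\end{equation}
The unknown order does little harm, because link functions are holomorphic.

\begin{proposition}\label{prop:filters}
Let $\emptyset\neq D'\subset D$ and let $(h_e)_{e\in D'}$ be rationally identifiable. For every SEP in an open dense subset of $\Par$, each equivalent SEP satisfies $h'_e(z)=h_e(\epsilon z)$ for one sign $\epsilon$ and all $e\in D'$. This subset contains almost every stable SVAR process on any time series graph that has process graph $G$ and carries the lags $1,\dots,2R$ on every link and at every vertex.
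\end{proposition}
\begin{proof}
Choose $z_0\in S^1$ such that the $2R$ points $\zeta^kz_0^{\pm1}$ are distinct. Consider the open set on which $\chi(\tS(z_0))\neq0$ and all $h_e[1]\neq0$. By interpolation, $(h,s)\mapsto\bth(z_0)$ is the restriction of a linear surjection onto the real subspace $\{\check H=\bar H,\ s\text{ real}\}$ of $\Theta^R$. Hence the set is dense.

An SVAR process has $h_{v,w}=\varphi_{v,w}/(1-\varphi_{w,w})$ and $s_w=\omega_w/|1-\varphi_{w,w}|^2$, with lag polynomials $\varphi$. The lags $1,\dots,2R$ allow arbitrary small values of these polynomials at the aliases of $z_0$, so $\bth(z_0)$ fills an open part of the real subspace. Thus $\chi(\tS(z_0))$ and $h_e[1]$ are non-zero rational functions of the SVAR parameters, and they vanish only on a null set.

For $z$ near $z_0$, \eqref{eq:chi} shows that $(h'_e(z))_{e\in D'}=(h_e(\zeta^kz))_{e\in D'}$ for some $k$. This covers an arc by $R$ closed sets, so one $k$ works on a smaller arc, and hence everywhere. Since $h'_e[1]=\zeta^kh_e[1]$ is real, $\zeta^k$ is a sign.
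\end{proof}

\begin{example}\label{ex:hub}
The following mechanism works on any acyclic graph, also with latent vertices. Let $c\neq c'$ be observed vertices, each with $2R-2$ observed children that have no other neighbour. Split these children of $c$ into halves and add $c$ to both, which gives sets $A_1,A_2$. Define $B_1,B_2$ likewise for $c'$. Put $F_i=[h_{c,x}(\zeta^kz)]_{x\in A_i,k}$ with $h_{c,c}=1$, define $G_i$ likewise, and put $D_{x,y}=\diag\vec\Sp_{x,y}(z)$. Then $\tS_{A_1,A_2}=F_1D_{c,c}F_2^*$, $\tS_{A_1,B_2}=F_1D_{c,c'}G_2^*$, and so on. If the $F_i$ and $G_i$ are invertible,
\[
\tS_{A_1,A_2}^{-1}\,\tS_{A_1,B_2}\,\tS_{B_1,B_2}^{-1}\,\tS_{B_1,A_2}
=(F_2^*)^{-1}\,\big(D_{c,c}^{-1}D_{c,c'}D_{c',c'}^{-1}D_{c',c}\big)\,F_2^*.
\]
The eigenvalues are the squared coherences of $c$ and $c'$ at the aliases. If they are distinct, the left eigenvectors with entry $1$ at $c$ are the rows of $F_2^*$. For observed $x\notin A_2\setminus\{c\}$, the relation $\tS_{x,A_2}=\vec\Sp_{x,c}^{\,\top}F_2^*$ then yields $\vec\Sp_{x,c}$ up to a common order. So $c$ can serve as an instrument although it is undersampled.
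\end{example}

\subsection{A monomial parameterization}
Fix $c\in V$ and set $a_x=\Sp_{x,c}/\Sp_{c,c}$, $b_x=\Sp_{c,x}/\Sp_{c,c}$ and $t_u=\Sp_{u,u}/(a_ub_u)$. By \eqref{eq:markov}, $\Sp_{x,y}=a_xt_{x\wedge y}b_y$. Matrices of this form, with arbitrary $a,b,t$, make up an irreducible set of dimension at most $3n-2=\dim\Theta$. Since $\theta$ is a rational function of $\Sp(\theta)$, a general matrix of this form equals some $\Sp(\theta)$. We may therefore check Definition \ref{def:rational} in the redundant coordinates
\begin{equation}\label{eq:param}
\tS_{x,y}=a_x^\top T_{x\wedge y}\,b_y,\qquad a_x,b_y,t_u\in\C^R,\quad T_u=\diag(t_u).
\end{equation}
When convenient, we rescale so that $T_c=I$. Entrywise, $h_{v,w}=a_w/a_v$ if $v\to w$ points away from $c$, and $h_{v,w}=a_wt_w/(a_vt_v)$ otherwise.

For $a,b\in\C^V$ let $\nu_u(a,b)=(a_xb_y)_{x\wedge y=u}\in\C^{N_c(u)}$. The entries of \eqref{eq:param} with $x\wedge y=u$ form the vector $M_ut_u$, where $M_u$ has the columns $\nu_u((a_{x,k})_x,(b_{y,k})_y)$. The coordinates of $\nu_u$ are distinct monomials, so its values span $\C^{N_c(u)}$. Consequently:
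\begin{equation}\label{eq:indep}
\text{fewer than $N_c(u)$ independent vectors remain independent when a general value of $\nu_u$ is added.}
\end{equation}
In particular, any $\min\{N_c(u),R\}$ columns of a general $M_u$ are independent.

\begin{proposition}\label{prop:links}
Let $c$ be resolved. Then $h_{v,w}$ is rationally identifiable if and only if $v\to w$ points away from $c$ or $N_c(v),N_c(w)\geq R$. These link functions are jointly rationally identifiable, and at most $R/2$ links are not among them.
\end{proposition}
\begin{proof}
With $a_c=b_c=(1,\dots,1)$, the vectors $a_x,b_x$ are determined up to a common order. Then $M_ut_u$ determines $t_u$ if $N_c(u)\geq R$. If $N_c(u)<R$, moving $t_u$ along $\ker M_u$ preserves $\tS$ and gives infinitely many values to every link at $u$ that points towards $c$. Finally, the $j$-th vertex $u$ on the path from $r$ to $c$ has $N_c(u)\geq2j-1$.
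\end{proof}

\begin{lemma}\label{lem:gauge}
Let $V_1,V_2,V_3$ partition $V$, and let both $(a_x)_{x\in V_i}$ and $(b_x)_{x\in V_i}$ span $\C^R$ for each $i$. Suppose $a'_x,b'_x\in\C^R$ satisfy $a_x'^\top b'_y=a_x^\top b_y$ whenever $x,y$ lie in different parts. Then there is $g\in GL_R(\C)$ with $a'_x=ga_x$ and $b'_x=g^{-\top}b_x$ for all $x$.
\end{lemma}
\begin{proof}
The block $V_i\times(V\setminus V_i)$ has rank $R$. Uniqueness of rank factorizations gives $g_i$ with $a'_x=g_ia_x$ on $V_i$ and $b'_y=g_i^{-\top}b_y$ off $V_i$. Comparing $g_i$ and $g_j$ on the third part shows that they are equal.
\end{proof}

\section{Rational identification under undersampling}\label{sec:rational}
By Propositions \ref{prop:filters} and \ref{prop:links}, a single resolved vertex identifies all but at most $R/2$ link filters. We now determine when a centroid is resolved.

\begin{theorem}\label{thm:rational}
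Let $c$ be a centroid and $m$ the size of its largest branch. Let $R^*$ be the largest integer $Q\geq1$ with $E_c(Q)\geq Q(Q-1)$.
\begin{enumerate}
\item[(a)] If $E_c(R)<R(R-1)$, that is, if $R>R^*$, then $c$ is not resolved.
\item[(b)] If $m\geq5R$, then $c$ is resolved.
\item[(c)] If $m\leq R/4$ and $E_c(R)>R(R-1)$, then $c$ is resolved.
\item[(d)] If $R\leq R^*/10$, then $c$ is resolved.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:monotone}
A vertex resolved at rate $R$ is resolved at every smaller rate, as one sees by appending the same general summands to two competing decompositions. By \eqref{eq:Ebound} we have $R^*<n$, while $m\geq(n-1)/\Delta$ if all degrees are at most $\Delta$. So for trees of bounded degree, the largest rate at which a centroid is resolved is of order $n$.
\end{remark}

\subsection{An obstruction}
\begin{proof}[Proof of Theorem \ref{thm:rational}(a)]
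Take $T_c=I$ and general values of all parameters except $a_c$. For $u\neq c$, let $L_u$ be spanned by the first $\min\{N_c(u),R\}$ unit vectors, so that $M_u$ is injective on $L_u$. In $GL_R(\C)\times\prod_{u\neq c}(t_u+L_u)$, consider the equations
\[
(ga_x)^\top T'_u\,(g^{-\top}b_y)=a_x^\top T_ub_y\qquad(x\wedge y=u\neq c)
\]
for $(g,t')$. They do not involve $a_c$. For every $a_c$, each solution gives parameters $(ga,g^{-\top}b,t')$, with $T'_c=I$, that have the same $\tS$.

Let $Z$ be an irreducible component of the solution set through $(I,t)$. Counting equations gives $\dim Z\geq R^2-E_c(R)>R$. A diagonal $g$ forces $t'=t$, so $Z$ contains a point at which some row $k$ of $g$ is not a multiple of $e_k^\top$. Let $x$ be a child of $c$. At this point, $(ga_c)_k\,a_{x,k}-(ga_x)_k\,a_{c,k}$ is a non-zero linear form in $a_c$. So for general $a_c$, the value $(ga_x)_k/(ga_c)_k$ of $h_{c,x}=\Sp_{x,c}/\Sp_{c,c}$ is not constant on $Z$. It therefore takes infinitely many values on every Zariski neighbourhood of $(I,t)$ in $Z$.
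\end{proof}

\subsection{Trees with a large branch}
\begin{definition}
A \emph{spine} consists of a path $u_1,\dots,u_d$ and sets $A,B,W_1,\dots,W_d\subset V$ with $|A|,|B|\geq R$ and $1\leq|W_j|\leq R$. For all $x\in A$ and $y\in B$, we require that the path from $x$ to $y$ runs through $u_1,\dots,u_d$ in this order, and that $w\wedge_xy=u_j$ for $w\in W_j$. The \emph{weight} of the spine is $\sum_j(2|W_j|-1)$.
\end{definition}

\begin{proposition}\label{prop:spine}
If a spine has weight at least $4R-2$, then $u_1,\dots,u_d$ are resolved.
\end{proposition}
\begin{proof}
The weight forces $d\geq2$. Use \eqref{eq:param} with $c=u_1$ and write $T_j=T_{u_j}$. Let $(a,b,t)$ and $(a',b',t')$ have the same $\tS$. We may assume for both that all entries are non-zero and that any $R$ of the $a_x$, and any $R$ of the $b_x$, are independent. We also assume that $T_i^{-1}T_j$ has distinct diagonal entries for $i\neq j$.

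Let $Y=B\cup\bigcup_jW_j$. Since $x\wedge y=u_1$ for $x\in A$ and $y\in Y$, the blocks $Y\times A$ and $A\times Y$ give $g,\check g\in GL_R(\C)$ with $a'_y=ga_y$ and $b'_y=\check gb_y$ on $Y$. Put $K_j=g^\top T'_j\check g-T_j$. The blocks $W_j\times B$ and $B\times W_j$ show that $a_w^\top K_j=0$ and $K_jb_w=0$ for $w\in W_j$.

Fix $k$ and set $\alpha=\check g^{-1}e_k$, $\beta=g^{-1}e_k$, $\gamma=g^\top e_k$, $\delta=\check g^\top e_k$ and $\tau_j=t'_{u_j,k}$. All of these are non-zero. Define
\[
P_j=K_j\alpha=\tau_j\gamma-T_j\alpha,\qquad \check P_j=K_j^\top\beta=\tau_j\delta-T_j\beta .
\]
Then
\begin{equation}\label{eq:spine}
a_w^\top P_j=0,\qquad b_w^\top\check P_j=0\qquad(w\in W_j).
\end{equation}
We claim that, for general $a,b$, every solution of \eqref{eq:spine} with non-zero $\alpha,\beta,\gamma,\delta,\tau_j$ has all $P_j=\check P_j=0$, and that $\alpha,\beta,\gamma,\delta$ are multiples of the same unit vector.

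The equations are preserved by scaling $(\alpha,\gamma)$, by scaling $(\beta,\delta)$, and by $(\tau,\gamma,\delta)\mapsto(\kappa\tau,\gamma/\kappa,\delta/\kappa)$. This leaves $4R+d-3$ parameters. If no $P_j$ or $\check P_j$ vanishes, then \eqref{eq:spine} imposes $2\sum_j|W_j|\geq4R+d-2$ independent linear conditions on $(a,b)$. If exactly one $P_j$ vanishes, then $\alpha$ is determined by the other parameters, so we lose $R$ parameters and at most $R$ conditions. The same holds for $\check P_j$ and $\beta$. Hence, for general $a,b$, two of the $P_j$ or two of the $\check P_j$ vanish.

By symmetry, let $P_i=P_j=0$ with $i\neq j$. Then $\alpha$ is an eigenvector of $T_i^{-1}T_j$, so $\alpha$ and $\gamma$ are multiples of some $e_l$. Every $P_j$ is then a multiple of $e_l$, and it vanishes by \eqref{eq:spine}. After scaling, $\tau_j=t_{u_j,l}$ for all $j$. Now $(\beta,\delta)$ has $2R-1$ parameters up to scale, against $\sum_j|W_j|\geq2R$ conditions on $b$. The same count shows that two of the $\check P_j$ vanish. As before, all of them vanish, $\beta$ and $\delta$ are multiples of some $e_{l'}$, and $(\tau_j)_j$ is proportional to $(t_{u_j,l'})_j$. This forces $l'=l$ and proves the claim.

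Applying the claim to all $k$ shows that $K_j=0$ and that $g,\check g$ are monomial matrices with the same permutation. After reordering and rescaling the primed parameters, $g=\check g=I$ and $T'_j=T_j$. The blocks $A\times B$ and $B\times A$ give $a'_x=a_x$ and $b'_x=b_x$ on $A$. No branch at $u_1$ meets both $A$ and $B$. So every $v\in V$ satisfies $v\wedge x=u_1$ for all $x\in A$ or for all $x\in B$, which yields $a'_v=a_v$ and $b'_v=b_v$. Since $v\wedge u_j\in\{u_1,\dots,u_j\}$, the entries $\Sp_{v,u_j}$ and $\Sp_{u_j,v}$ agree in every summand.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rational}(b)]
The link between $c$ and its largest branch has at least $5R$ vertices on each side. Starting from this link, we build on each side a half-spine of weight at least $2R-1$. The two end sets serve as $A$ and $B$, and Proposition \ref{prop:spine} applies.

For $x$ on the given side, let $V(x)$ be the set of vertices whose path to the other side passes through $x$. Suppose we have reached $x$ with weight at most $2R-2$. Then at most $2R-2$ vertices have been left behind, so $|V(x)|>3R$. There are two cases.
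\begin{itemize}
\item A neighbour $x'\in V(x)$ has $|V(x')|\geq R$. Assign to $x$ the set $W=V(x)\setminus V(x')$, truncated to $R$ elements if it is larger. If the weight reaches $2R-1$, stop with the end set $V(x')$. Otherwise move to $x'$.
\item There is no such neighbour. Take as the end set a union of sets $V(x')$, for neighbours $x'\in V(x)$, with between $R$ and $2R$ elements. Assign $R$ other elements of $V(x)$ to $x$, and stop.\qedhere
\end{itemize}
\end{proof}

\begin{example}
In a chain with $n\geq6R-4$, take $A=[1,R]$, $B=[n-R+1,n]$, the path from $R$ to $n-R+1$, and $W_j=\{u_j\}$. The weight is $n-2R+2\geq4R-2$. Proposition \ref{prop:links} with $c=R$ shows that $j\to j+1$ is rationally identifiable exactly when $2j-1\geq R$.
\end{example}

\subsection{Trees with small branches}
The following bound is proved in Appendix \ref{app:codim}.

\begin{lemma}\label{lem:codim}
Let $\Gamma\subset[1,m]^2$ and $L\geq2m-1$. For $(x,y)\in\Gamma$, let $K_{x,y}\in\C^{R\times R}$ have rank $\rho_{x,y}$. Then the equations $a_x^\top K_{x,y}b_y=0$, $(x,y)\in\Gamma$, define a subvariety of $(\C^R)^m\times(\C^R)^m$ of codimension at least $\sum_\Gamma\min\{1,\rho_{x,y}/L\}$.
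\end{lemma}

\begin{proposition}\label{prop:small}
Suppose there is a tripartition at $c$ and every branch has at most $m$ vertices. Let $L\geq2m-1$ and $Q=\max\{R,L\}$. If $E_c(Q)>R(R-1)$ and $E_c(Q)\geq2RL$, then $c$ is resolved.
\end{proposition}
\begin{proof}
Let $(a,b,t)$ and $(a',b',t')$ have the same $\tS$, with $T_c=T'_c=I$. We may assume that every other $T_u$ and $T'_u$ has distinct diagonal entries and that Lemma \ref{lem:gauge} applies. It gives $a'=ga$ and $b'=g^{-\top}b$. Let $\mathfrak d$ be the algebra of diagonal matrices and $\mathfrak d'=g^\top\mathfrak d\,g^{-\top}$. If $\mathfrak d'=\mathfrak d$, then $g$ is monomial, and the summands of $\tS_{x,c}$ and $\tS_{c,x}$ agree up to a common order. So it suffices to exclude $\mathfrak d'\neq\mathfrak d$ for fixed $t$ and general $a,b$.

Let $u$ range over the vertices other than $c$ with $N_c(u)>Q$, and put $K_u=g^\top T'_ug^{-\top}-T_u$. Then
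\begin{equation}\label{eq:small}
a_x^\top K_ub_y=0\qquad(x\wedge y=u).
\end{equation}
The centralizer of $T_u+K_u$ is $\mathfrak d'$ and that of $T_u$ is $\mathfrak d$, so $K_u\neq0$. Fix the ranks $\rho_u\geq1$ of the $K_u$, and let $\rho$ be their minimum.

We bound the dimension of the family of possible tuples $(K_u)_u$. The conjugates of $\mathfrak d$ form a variety of dimension $R(R-1)$. Moreover, $\mathfrak d'$ is determined by one matrix $K_u$ of rank $\rho$. So $\mathfrak d'$ moves in a family of dimension at most $d_0=\min\{R(R-1),\rho(2R-\rho)\}$. Given $\mathfrak d'$, choose a basis that diagonalizes it. The principal minors of $K_u$ of size $\rho_u+1$ vanish. This gives a non-trivial polynomial relation among any $\rho_u+1$ diagonal entries of $T_u+K_u\in\mathfrak d'$, so $K_u$ has at most $\rho_u$ parameters. The family thus has dimension at most $d_0+\sum_u\rho_u$.

Different branches involve disjoint variables. By Lemma \ref{lem:codim}, the solutions $(a,b)$ of \eqref{eq:small} have codimension at least $\sum_uN_c(u)\min\{1,\rho_u/L\}$. Since $\rho_u\leq Q\min\{1,\rho_u/L\}$, this exceeds $\sum_u\rho_u$ by at least $E_c(Q)\min\{1,\rho/L\}$. The latter number is greater than $R(R-1)$ if $\rho\geq L$, and at least $2R\rho$ otherwise. In both cases it is greater than $d_0$. Hence general $a,b$ satisfy \eqref{eq:small} for no tuple in the family.
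\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rational}(c) and (d)]
In case (c) we have $R\geq4$, and \eqref{eq:Ebound} gives $n\geq4R-2\geq7R/2$. Take $L=2m-1$, so that $Q=R$ and $2RL\leq R(R-2)$. In case (d) we may assume $m<5R$ by (b). Take $L=Q=10R$. Then $E_c(Q)\geq Q(Q-1)>2RL$, and \eqref{eq:Ebound} gives $n\geq11R$. In both cases, Lemma \ref{lem:tri} and Proposition \ref{prop:small} apply.
\end{proof}

\section{Generic identification under undersampling}\label{sec:generic}
The obstruction in Theorem \ref{thm:rational}(a) treats the frequencies separately. It does not ask whether the competing values fit together to filters that depend only on the past. This requirement changes the answer.

\begin{theorem}\label{thm:main}
Let $G$ be a directed tree with root $r$ and at least $11R$ vertices. The link filters are generically identifiable if and only if
\[
N_r(u)>R\quad\text{for some }u\neq r.
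\]
If the condition fails, then, whatever the size of $G$, every SEP in a non-empty open subset of $\Par$ lies on a curve of equivalent SEPs along which each coefficient $h_e[0]$ varies.
\end{theorem}

\begin{example}
Let the root have $100$ children, each with $9$ children that are leaves. Then $n=1001$, $m=10$, and each child $u$ of the root has $N_r(u)=91$. We find $E_r(57)=3400>57\cdot56$ and $E_r(58)=3300<58\cdot57$. By Theorem \ref{thm:rational} and Remark \ref{rem:monotone}, the root is resolved exactly for $R\leq57$. By Theorem \ref{thm:main}, the link filters are generically identifiable exactly for $R\leq90$.
\end{example}

The idea of the proof is that the matrix $g$ of Lemma \ref{lem:gauge} must be a rational function of the frequency. It then has only finitely many free parameters, while a single surplus trek imposes a condition at every frequency.

\subsection{Sufficiency}
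Let $c$ be a centroid and $f$ the outer factor of $\Sp_{c,c}$. By \eqref{eq:markov}, the functions $h_e$, $f$ and $\Sp_{v,v}$ for $v\neq c$ identify $\Par$ homeomorphically with an open subset of a Banach space. Put $\phi_x=\Sp_{x,c}/\bar f$ and $t_u=\Sp_{u,u}/|\phi_u|^2$. Then $\phi_c=f$, $t_c=1$, and
\[
\Sp_{x,y}=\phi_x\,t_{x\wedge y}\,\bar\phi_y\qquad\text{wherever }\phi_{x\wedge y}\neq0 .
\]
For $x\in\des(c)$, the function $\phi_x$ is the product of $f$ and the link functions from $c$ to $x$, so it lies in $\W_+$.

Fix a dense sequence of roots of unity $z_1,z_2,\dots$ such that all points $\zeta^kz_j^{\pm1}$ are distinct. Let $\Xi_j$ be the list of values of $h_e,\bar h_e,f,\bar f$ and $\Sp_{v,v}$, $v\neq c$, at the aliases of $z_j$. The next lemma is proved in Appendix \ref{app:generic}.

\begin{lemma}\label{lem:generic}
Let $n\geq2R$. The following hold on a countable intersection of open dense subsets of $\Par$.
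\begin{enumerate}
\item[(G1)] The entries of $\Xi_1,\Xi_2,\dots$ are jointly algebraically independent over $\Q$.
\item[(G2)] If $v\neq c$, $\mu_k\in\A$ and $\sum_k\mu_k(z)\Sp_{v,v}(\zeta^kz)=0$ on $S^1$, then all $\mu_k=0$.
\item[(G3)] All $h_e[1]$ are non-zero, and for some $A\subset\des(c)$ with $|A|=R$ the matrix $\Phi(z)=[\vec\phi_x(z)]_{x\in A}$ is invertible for every $z\in S^1$.
\end{enumerate}
\end{lemma}

By clearing denominators, (G2) extends to quotients of elements of $\A$.

We use (G1) as follows. Let $\F\subset\C$ be a field of finite transcendence degree $d$ that contains all algebraic numbers. Call $j$ \emph{free over $\F$} if $\Xi_j$ is algebraically independent over $\F$. At most $d$ indices are not free, since $d+1$ such lists would generate, together with $\F$, a field of transcendence degree less than their total length. For free $j$, the coordinates of $\bth(z_j)$ are algebraically independent over $\F$. So are the values of $\phi_x,\bar\phi_x$ for $x\in V$ and $t_u$ for $u\neq c$ at the aliases of $z_j$. Indeed, both lists arise from $\Xi_j$ by dominant rational maps defined over $\Q$.

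\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}]
Assume (G1)--(G3), and mark the objects of an equivalent SEP by primes. Steps 1--3 establish that
\begin{equation}\label{eq:star}
\text{for all but finitely many $j$ there is $l$ with }\ \Sp'_{x,c}(z_j)=\Sp_{x,c}(\zeta^lz_j)\ \text{ for all }x\in V .
\end{equation}
If $m\geq5R$, this follows from Theorem \ref{thm:rational}(b) and \eqref{eq:chi}, for all $j$ that are free over a field containing the coefficients of $\chi$. So let $m<5R$, and choose a tripartition at $c$ by Lemma \ref{lem:tri}.

\emph{Step 1: the ambiguity is a rational matrix.} By (G1), Lemma \ref{lem:gauge} applies at each $z_j$ to $a_x=\vec\phi_x(z_j)$ and $b_x=\bar a_x$. The resulting matrix satisfies $\bar g=g^{-\top}$, so it is unitary. It equals the value at $z_j$ of $g=\Phi'\Phi^{-1}$, which is continuous on $S^1$ by (G3). Hence on all of $S^1$,
\[
g\text{ is unitary},\qquad \vec\phi'_x=g\,\vec\phi_x\quad(x\in V).
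\]
The entries of $\Phi$ and $\Phi'$ lie in $\A$. So $g$ is meromorphic in the disc, with finitely many poles, and continuous up to $S^1$. The reflection $g(z)=(g(1/\bar z)^*)^{-1}$ extends it meromorphically to the Riemann sphere. Thus $g$ is rational.

Let $\F$ be generated by the algebraic numbers and the coefficients of $g$, and let $j$ be free over $\F$. The entries of $g(z_j)$ and their conjugates lie in $\F$. By freeness, no entry of any $\vec\phi'_x(z_j)$ vanishes. Let $\gamma$ be row $0$ of $g(z_j)$. We will show that $\gamma$ has only one non-zero entry $\gamma_l$. Then $|\gamma_l|=1$ and $\phi'_x(z_j)=\gamma_l\phi_x(\zeta^lz_j)$, and \eqref{eq:star} follows from $\Sp_{x,c}=\phi_x\bar\phi_c$.

\emph{Step 2: the case $c=r$.} Take $u\neq c$ with $N_c(u)>R$ and write $\nu=\nu_u$. Put $a^l=(\phi_x(\zeta^lz_j))_x$, $b^l=\overline{a^l}$ and $\tau_l=t_u(\zeta^lz_j)$, and let $g_{k,l}$ be the entries of $g(z_j)$. Comparing the entries of $\tS(z_j)$ with $x\wedge y=u$ shows that the $R+1$ vectors
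\[
\sum_l\tau_l\,\nu(a^l,b^l),\qquad
\nu'_k=\nu\Big(\sum_lg_{k,l}a^l,\ \sum_l\bar g_{k,l}b^l\Big),\quad k\in[0,R-1],
\]
are dependent. Their maximal minors are polynomials over $\F$ in the entries of $a^l,b^l,\tau_l$. Since $j$ is free, these polynomials vanish identically.

From now on, let $a^l,b^l$ be general. By \eqref{eq:indep}, the $\nu'_k$ are independent, and so are the $\nu(a^l,b^l)$. Hence both families span the same space $\mathcal L$. In particular,
\[
\nu'_0=\sum_{l,l'}\gamma_l\bar\gamma_{l'}\,\nu(a^l,b^{l'})\in\mathcal L .
\]
Rescaling each $a^l$ and each $b^{l'}$ separately does not change $\mathcal L$, so every term of this sum lies in $\mathcal L$.

However, $\nu(a^l,b^{l'})\notin\mathcal L$ for $l\neq l'$. To see this, take a child $x$ of $u$ and scale all $a^l_u$ and $b^l_u$ to $1$. In the coordinates $(u,u),(x,u),(u,x)$, the vectors $\nu(a^l,b^l)$, $\nu(a^{l'},b^{l'})$ and $\nu(a^l,b^{l'})$ read
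\[
(1,a^l_x,b^l_x),\qquad(1,a^{l'}_x,b^{l'}_x),\qquad(1,a^l_x,b^{l'}_x),
\]
so they are independent. By \eqref{eq:indep} and $N_c(u)\geq R+1$, they remain so after adding the other $R-2$ generators of $\mathcal L$. Therefore $\gamma_l\bar\gamma_{l'}=0$ for $l\neq l'$.

\emph{Step 3: the case $c\neq r$.} Let $v$ be the parent of $c$ and put $F=f/h_{v,c}$. By \eqref{eq:markov}, $\Sp_{v,v}=F\bar\phi_v$. The same holds with primes, where $h'_{v,c}\neq0$ because $\phi'_v\neq0$. On the dense set where all quotients are defined, unitarity of $g$ gives
\[
\vec F^{\,\top}\,\overline{\vec\phi_v}=\tS_{v,v}=\vec F'^{\,\top}\,\overline{g\vec\phi_v}=(g^{-1}\vec F')^\top\,\overline{\vec\phi_v}.
\]
Equivalently,
\[
\sum_k\frac{(g^{-1}\vec F'-\vec F)_k}{F(\zeta^kz)}\;\Sp_{v,v}(\zeta^kz)=0 .
\]
The coefficients are quotients of elements of $\A$, so (G2) yields $\vec F'=g\vec F$. Write $F_l=F(\zeta^lz_j)$ and $\sigma_l=\Sp_{v,v}(\zeta^lz_j)$. Then
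\[
\Sp'_{v,v}(z_j)=F'(z_j)\,\bar\phi'_v(z_j)=\sum_{l,l'}\gamma_l\bar\gamma_{l'}\,F_l\,\sigma_{l'}/F_{l'} .
\]
This number equals its complex conjugate. The $F_l,\bar F_l,\sigma_l$ are algebraically independent over $\F$, so we may compare the coefficients of $F_l\sigma_{l'}/F_{l'}$. Again $\gamma_l\bar\gamma_{l'}=0$ for $l\neq l'$. This proves \eqref{eq:star}.

\emph{Step 4: the order of the aliases.} Let $h=\Sp_{x,c}/\Sp_{c,c}$ be the link function from $c$ to a child $x$. By \eqref{eq:star}, the product $\prod_l(h'(z)-h(\zeta^lz))\in\A$ vanishes on a dense subset of $S^1$. So $h'(z)=h(\epsilon z)$ for one $R$-th root of unity $\epsilon$, which is real because $h[1]\neq0$. The values $h(\zeta^lz_j)$ are distinct by (G1), so $\zeta^l=\epsilon$ in \eqref{eq:star}. Substitute $\epsilon z$ for $z$ in the primed SEP. By continuity, we then have $\Sp'_{x,c}=\Sp_{x,c}$ for all $x$.

\emph{Step 5: the links.} By (G1), no $\Sp_{x,c}$ vanishes at any $z_j$. If $v\to w$ points away from $c$, then $\Sp_{w,c}=h_{v,w}\Sp_{v,c}$, and so $h'_{v,w}=h_{v,w}$.

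The remaining links form the path from $r$ to $c$. We treat them by induction, starting at $c$. Let $v\to w$ be such a link with $\Sp'_{w,w}=\Sp_{w,w}$. The identity $\Sp_{c,v}\Sp_{w,w}=\Sp_{c,w}\Sp_{w,v}$ gives $\Sp'_{w,v}=\Sp_{w,v}$, that is, $h'_{v,w}\Sp'_{v,v}=h_{v,w}\Sp_{v,v}$. In particular $h'_{v,w}\neq0$. Equality of the entries $\tS_{v,v}$ now reads
\[
\sum_k\Big(\frac{h_{v,w}}{h'_{v,w}}-1\Big)(\zeta^kz)\;\Sp_{v,v}(\zeta^kz)=0 .
\]
By (G2), $h'_{v,w}=h_{v,w}$. Hence $\Sp'_{v,v}=\Sp_{v,v}$, and the induction continues.
\end{proof}

\subsection{Necessity}
Now take $c=r$, so that all $\phi_x$ lie in $\W_+$. If all link functions are invertible in $\W_+$, then so are the $\phi_x$, and $t_u\in\W_e$. Moreover, $t_r=1$ and $t_w-t_v=s_w/|\phi_w|^2>0$ for $v\to w$. Conversely, any functions $\phi_x,t_u$ with these properties define an SEP with $h_{v,w}=\phi_w/\phi_v$ and $\Sp_{x,y}=\phi_xt_{x\wedge y}\bar\phi_y$.

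Let $M_u(z)=[(\phi_x\bar\phi_y)(\zeta^kz)]$, with rows indexed by the pairs with $x\wedge y=u$ and columns by $k$. The next lemma is proved in Appendix \ref{app:rank}.

\begin{lemma}\label{lem:rank}
Suppose $N_r(u)\leq R$ for all $u\neq r$. Then there is an SEP whose link functions are invertible in $\W_+$ and for which $M_u(z)$ has independent rows for all $u\neq r$ and all $z\in S^1$.
\end{lemma}

\begin{proof}[Proof of necessity in Theorem \ref{thm:main}]
The properties in Lemma \ref{lem:rank} are open. So the SEPs that have them and satisfy $h_e[1]\neq0$ for all $e$ form a non-empty open set. Fix one of them.

For small $\tau\in\R$, define $\phi'_x$ by rotating each pair of coefficients $(\phi_x[Rj],\phi_x[Rj+1])$, $j\geq0$, through the angle $\tau$. Then $\phi'_x$ is invertible in $\W_+$. Writing $\phi_x=\sum_{i=0}^{R-1}z^i\phi_{x,i}(z^R)$, we have
\[
\sum_k(\phi_x\bar\phi_y)(\zeta^kz)=R\sum_i(\phi_{x,i}\bar\phi_{y,i})(z^R).
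\]
The rotation preserves the right-hand side. With $t'_r=1$, it therefore preserves all entries $\tS_{x,y}$ with $x\wedge y=r$.

For $u\neq r$, we must solve $M'_u(z)\,y=M_u(z)\,\vec t_u(z)$ for $y\in\C^R$. The solution nearest to $\vec t_u(z)$ is
\[
y(z)=\vec t_u+M_u'^*\,(M'_uM_u'^*)^{-1}(M_u-M'_u)\,\vec t_u .
\]
Complex conjugation only permutes the equations, so $y(z)$ is real. Replacing $z$ by $\zeta z$ shifts the coordinates cyclically, so $y=\vec t'_u$ for the function $t'_u=y_0$. The entries of $M'_uM_u'^*$, of $(M_u-M'_u)\vec t_u$ and of row $0$ of $M_u'^*$ lie in $\W$. Thus $t'_u\in\W_e$, and $t'_u\to t_u$ as $\tau\to0$. The inequalities $t'_w>t'_v$ persist for small $\tau$, so we obtain a curve of equivalent SEPs.

Finally, $h'_{v,w}[0]=\phi'_w[0]/\phi'_v[0]$ has derivative $\pm h_{v,w}[1]\neq0$ at $\tau=0$, whereas a sign does not change this coefficient. By Baire's theorem, our open set meets every countable intersection of open dense subsets of $\Par$. Hence the link filters are not generically identifiable.
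\end{proof}

\section{Discussion}
\subsection{Summary}
A process graph can replace time resolution. For trees with at least $11R$ vertices, observing only every $R$-th value generically loses nothing about the link filters except a sign, unless each vertex below the root is the top of at most $R$ simple treks. Identification at single frequencies is strictly more demanding and is governed by the surplus at a centroid. Thus, under temporally incomplete observations, the failure of rational identifiability does not imply that an effect is unidentified, even if the filters are unrestricted.

\subsection{Future work}
The sufficiency part of Theorem \ref{thm:main} does not cover trees with fewer than $11R$ vertices, and we have not optimized this constant or the factor ten in Theorem \ref{thm:rational}. Genericity in Theorem \ref{thm:main} is meant in the sense of Baire. That theorem gives no stability estimate and no guarantee for SVAR processes of finite order, for which we rely on Theorem \ref{thm:rational} and Proposition \ref{prop:filters}. Example \ref{ex:hub} shows that the phenomenon is not confined to trees. Natural next cases are general acyclic graphs and $P$-stationary SEPs on trees, whose link functions are $P\times P$ matrices.

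\appendix
\section{A codimension bound for bilinear equations}\label{app:codim}
\begin{proof}[Proof of Lemma \ref{lem:codim}]
Let $Z$ be the variety in question. For $\lambda\in\C^\Gamma$, let $K(\lambda)$ be the block matrix $[\lambda_{x,y}K_{x,y}]$, with zero blocks off $\Gamma$. Put $Z'=\{(\lambda,b)\mid K(\lambda)b=0\}$. For fixed $b$, the maps $\lambda\mapsto K(\lambda)b$ and $a\mapsto(a_x^\top K_{x,y}b_y)_\Gamma$ are transposes of each other. So the fibres of $Z$ and $Z'$ over $b$ have equal codimension, and
\[
\codim Z=\codim Z'\geq\min_\kappa\,(\kappa+\codim\Lambda_\kappa),\qquad\Lambda_\kappa=\{\lambda\mid\rank K(\lambda)\leq\kappa\}.
\]
Fix $\kappa$, and split $\Gamma$ into at most $L$ diagonals $\Gamma_d=\{(x,y)\in\Gamma\mid y-x=d\}$. Let $J_d$ be a subset of $\Gamma_d$ of largest cardinality with $\sum_{J_d}\rho_{x,y}\leq\kappa$. Let $C_d\subset\C^{\Gamma_d}$ be the kernel of a Vandermonde matrix with $|J_d|$ rows. Every non-zero vector in $C_d$ has more than $|J_d|$ non-zero entries.

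Let $0\neq\lambda\in\bigoplus_dC_d$, and let $d$ be the largest index with $\lambda|_{\Gamma_d}\neq0$. The block rows and columns of the support of $\lambda|_{\Gamma_d}$ form a block triangular submatrix of $K(\lambda)$. By the choice of $J_d$, the ranks of its diagonal blocks sum to more than $\kappa$. So the closed cone $\Lambda_\kappa$ meets $\bigoplus_dC_d$ only in $0$, and $\dim\Lambda_\kappa\leq|J|$ for $J=\bigcup_dJ_d$. Since $\sum_J\rho_{x,y}\leq L\kappa$, we conclude that
\[
\kappa+\codim\Lambda_\kappa\geq\sum_J\rho_{x,y}/L+|\Gamma\setminus J|\geq\sum_\Gamma\min\{1,\rho_{x,y}/L\}.\qedhere
\]
\end{proof}

\section{The genericity conditions}\label{app:generic}
\begin{proof}[Proof of Lemma \ref{lem:generic}]
(G1) Consider finitely many points $\zeta^kz_j$. By interpolation, elements of $\W_+$ take arbitrary complex values there, and elements of $\W_e$ take arbitrary real values. So the evaluation map is open. Each of the countably many non-zero polynomials over $\Q$ is therefore non-zero on an open dense set.

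(G2) For a residue $i$ modulo $R$ and an integer $J\geq1$, consider the $\sigma\in\W_e$ for which some $M>J$ with $M\equiv i$ satisfies
\[
\sum_{l\geq M-J,\ l\neq M}|\sigma[l]|<|\sigma[M]|/J .
\]
This set is open. It is dense, since we can truncate $\sigma$ and add a small multiple of $z^M+z^{-M}$ with $M$ large.

Let $\sigma$ lie in all these sets, and let $\sum_k\mu_k(z)\sigma(\zeta^kz)=0$. With $\hat\mu_l=\sum_k\zeta^{kl}\mu_k$, this reads $\sum_l\sigma[l]z^l\hat\mu_l(z)=0$. For $0\leq j\leq J$, the coefficient of $z^{j-M}$ gives
\[
\sum_{j'\geq0}\hat\mu_{j-M-j'}[j']\;\sigma[M-j+j']=0 .
\]
Isolating the term $j'=j$ yields $|\hat\mu_{-i}[j]|\leq J^{-1}\max_l\|\hat\mu_l\|_\infty$. Letting $J\to\infty$ shows that all $\hat\mu_l$, and hence all $\mu_k$, vanish.

(G3) The centroid has at least $n/2\geq R$ descendants. Choose $A=\{x_0,\dots,x_{R-1}\}$ with $x_0=c$, such that the parent of every other $x_i$ occurs earlier. The condition is open. For density, let the link functions be polynomials of degree at most $d$, where $d\geq R$ is arbitrary. Write $\phi_x/f=\sum_{i=0}^{R-1}z^ip_{x,i}(z^R)$. Then $\Phi$ is invertible on $S^1$ if and only if the real polynomial $\Delta=\det[p_{x,i}]_{x\in A,i}$ has no zero on $S^1$.

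Fix a formal degree $d'$ for $\Delta$. A zero on $S^1$ is also a zero of $z^{d'}\Delta(1/z)$. The resultant of these two polynomials is a polynomial in the filter coefficients. It is non-zero for the monomial link functions with $\phi_{x_i}/f=z^i$, since then $\Delta=1$. So it is non-zero for a dense set of coefficients, and so are the $h_e[1]$.
\end{proof}

\section{An SEP with full rank at every frequency}\label{app:rank}
\begin{proof}[Proof of Lemma \ref{lem:rank}]
For $x\neq r$ we choose real polynomials $p_x,\varrho_x$ in a variable $\xi$, and set $q_x=p_x+\xi\varrho_x$. When considering a fixed $u\neq r$, we replace $p_u$ and $q_u$ by $1$, and $\varrho_u$ by $0$. The pairs with $x\wedge y=u$ are $(u,u)$ and both orderings of $d$ pairs $\{x,y\}$, where $2d+1=N_r(u)\leq R$. We require the following to hold modulo $\xi^{d+1}$:
\begin{enumerate}
\item[(i)] the $d+1$ polynomials $p_xq_y+p_yq_x$, including $x=y=u$, are linearly independent;
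\item[(ii)] the $d$ polynomials $p_xq_y-p_yq_x=\xi(p_x\varrho_y-p_y\varrho_x)$ are linearly independent.
\end{enumerate}
Both conditions are Zariski open in the coefficients. To see that each can be met, let the $p_x$ and $\varrho_x$, $x\neq u$, be powers of $\xi+\kappa$ whose exponents are distinct powers of two. For (i), take $\varrho_x=0$ instead. The polynomials in (i), and those in (ii) divided by $\xi$, are then linearly independent polynomials in $\xi+\kappa$. So their Wronskian is non-zero at $\xi=0$ for a suitable real $\kappa$. Hence one choice of real polynomials satisfies (i) and (ii) for all $u$ at once.

For $\varepsilon>0$ put $\beta_x(z)=p_x(\varepsilon z)+q_x(\varepsilon/z)-p_x(0)$. Our convention replaces $\beta_u$ by $1$. The coefficient of $z^j$ in $\beta_x\bar\beta_y$ is $\varepsilon^{|j|}(C_{(x,y),j}+O(\varepsilon))$, where
\[
C_{(x,y),j}=(p_xq_y)[j]\quad(j\geq0),\qquad C_{(x,y),j}=(p_yq_x)[-j]\quad(j\leq0).
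\]
If $|j|\leq d$, then every other integer congruent to $j$ modulo $R$ has larger absolute value. So, uniformly on $S^1$,
\[
\varepsilon^{-|j|}\,\frac1R\sum_k(\zeta^kz)^{-j}\,(\beta_x\bar\beta_y)(\zeta^kz)=C_{(x,y),j}+O(\varepsilon).
\]
The square matrix $C$, with columns $|j|\leq d$, is invertible. Indeed, the sums of the rows $(x,y)$ and $(y,x)$ are even in $j$ and independent by (i), while their differences are odd in $j$ and independent by (ii). We fix $\varepsilon$ so small that the matrices $B_u(z)=[(\beta_x\bar\beta_y)(\zeta^kz)]$ have independent rows for all $u\neq r$ and all $z\in S^1$.

Choose $M$ such that every $z^{RM}\beta_x$ is a polynomial. Set $s_v=1$ and $h_{\pa(x),x}=1+\eta z^{RM}\beta_x$, which is invertible in $\W_+$ for small $\eta>0$. Given $u\neq r$, put $\psi_u=\phi_u$. For the other descendants $x$ of $u$, put
\[
\psi_x=\frac{\phi_x-\phi_{\pa(x)}}{\eta z^{RM}}=\phi_{\pa(x)}\beta_x .
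\]
The set of pairs with $x\wedge y=u$ is closed under replacing an entry other than $u$ by its parent, and $z^{RM}$ takes the same value at all aliases. Hence the rows of $[(\psi_x\bar\psi_y)(\zeta^kz)]$ are linear combinations of the rows of $M_u(z)$. As $\eta\to0$, this matrix converges uniformly to $B_u(z)$. So $M_u(z)$ has rank $N_r(u)$ on all of $S^1$ for small $\eta$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACS} Y. Alexandr, J. I. Coons and N. Sturma. Mixtures of discrete decomposable graphical models. arXiv:2401.15950, 2024.
\bibitem{Anderson} B. D. O. Anderson, M. Deistler, E. Felsenstein, B. Funovits, L. Koelbl and M. Zamani. Multivariate AR systems and mixed frequency data: g-identifiability and estimation. \emph{Econometric Theory} 32, 2016.
\bibitem{Chang} J. T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. \emph{Mathematical Biosciences} 137, 1996.
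\bibitem{DKA} M. Deistler, L. Koelbl and B. D. O. Anderson. Non-identifiability of VMA and VARMA systems in the mixed frequency case. \emph{Econometrics and Statistics} 4, 2017.
\bibitem{DSS} R. G. Douglas, H. S. Shapiro and A. L. Shields. Cyclic vectors and invariant subspaces for the backward shift operator. \emph{Annales de l'Institut Fourier} 20, 1970.
\bibitem{Gong} M. Gong, K. Zhang, B. Sch\"olkopf, D. Tao and P. Geiger. Discovering temporal causal relations from subsampled data. \emph{ICML}, 2015.
\bibitem{HS} L. P. Hansen and T. J. Sargent. The dimensionality of the aliasing problem in models with rational spectral densities. \emph{Econometrica} 51, 1983.
\bibitem{HSO} M. van Haren, R. S. Smith and T. Oomen. System identification beyond the Nyquist frequency: a kernel-regularized approach. arXiv:2502.21094, 2025.
\bibitem{KMZ} S. Kopparty, G. Moshkovitz and J. Zuiddam. Geometric rank of tensors and subrank of matrix multiplication. \emph{Discrete Analysis}, 2023.
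\bibitem{Liu} M. Liu, X. Sun, L. Hu and Y. Wang. Causal discovery from subsampled time series with proxy variables. \emph{NeurIPS}, 2023.
\bibitem{Mlikota} M. Mlikota. Parameter identification and inference in discretely sampled or temporally aggregated autoregressions. arXiv:2608.13224, 2026.
\bibitem{PN} F. C. Palm and T. E. Nijman. Missing observations in the dynamic regression model. \emph{Econometrica} 52, 1984.
\bibitem{Reiter} N.-D. Reiter. $P$-stationary structural equation modeling: causal effect identification under temporally incomplete observations. arXiv:2611.02252, 2026.
\bibitem{RWGR} N.-D. Reiter, J. Wahl, A. Gerhardus and J. Runge. Causal inference on process graphs, part II: causal structure and effect identification. arXiv:2406.17422, 2024.
\bibitem{Roth} R. M. Roth. Maximum-rank array codes and their application to crisscross error correction. \emph{IEEE Transactions on Information Theory} 37, 1991.
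\bibitem{Sullivant} S. Sullivant. Algebraic geometry of Gaussian Bayesian networks. \emph{Advances in Applied Mathematics} 40, 2008.
\bibitem{Tank} A. Tank, E. B. Fox and A. Shojaie. Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. \emph{Biometrika} 106, 2019.
\bibitem{Youla} D. C. Youla. On the factorization of rational matrices. \emph{IRE Transactions on Information Theory} 7, 1961.
\end{thebibliography}
\end{document}
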